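# On Learning Intersections of Halfspaces from Counterexamples and Membership Queries of Low Precision

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

We show that an AND of $k$ threshold gates with arbitrary real weights over the grid $\{1,\dots,n\}^d$ can be learned exactly in time polynomial in $k$, $d$ and $\log n$. The learner uses equivalence queries with efficiently computable hypotheses from outside the class, and membership queries about averages of polynomially many earlier counterexamples. These averages need not be grid points, but they take only $O(\log(kd)+\log\log n)$ additional bits per coordinate. Earlier polynomial time methods locate the boundary of the target by binary search, which can take $\Omega(d\log d)$ bits already on the Boolean cube. For fixed $k$ we show that integer query points from a grid three times as wide also suffice.

In the last section we give evidence that some freedom of this kind is needed, assuming one-way functions that are secure against polynomial size circuits. A polynomial time learner for general $k$ whose queries have constant denominators would yield a polynomial time pac-learner without queries for DNF. A polynomial time learner for two halfspaces whose queries stay on the Boolean cube would yield such a pac-learner for two halfspaces.

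## 1. Introduction.

Maass and Turán [MT1] proved that a threshold gate over $X=\{1,\dots,n\}^d$ can be learned from counterexamples in time polynomial in $d$ and $\log n$, however large its weights are. In [MT2] they asked whether this extends to circuits with several gates. They found that an AND of two gates needs $\Omega(n)$ counterexamples even for $d=2$, if every hypothesis has to be a circuit of the same form.

The same paper studies two ways of strengthening a learner: arbitrary hypotheses and membership queries. With arbitrary hypotheses, polynomially many counterexamples suffice for an AND of $k$ gates, by the halving algorithm. Adding membership queries then saves at most a logarithmic factor [MT2], and in fact at most a constant factor [AL]. The remaining question is which membership queries allow such circuits to be learned in polynomial *time*.

We use the following version of Angluin's model [A]. The learner is given $k$, $d$ and $n\ge2$. The environment fixes an intersection $P\subseteq\mathbf R^d$ of $k$ closed halfspaces, and the target concept is $P\cap X$.

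- An *equivalence query* is a set $H\subseteq X$, given by a circuit. If $H=P\cap X$ the learning process ends. Otherwise the environment chooses a *positive counterexample* from $(P\cap X)-H$ or a *negative counterexample* from $H-P$.
- A *membership query* is a rational point $y$, and the answer says whether $y\in P$. The *denominator* of the query is the least integer $r\geq 1$ with $ry\in\mathbf Z^d$.

Many polyhedra define the same concept, and the environment is free to choose the least helpful one. Logarithms are to base 2.

Without membership queries, intersections of an unbounded number of halfspaces cannot be learned in polynomial time under cryptographic assumptions [KS], [DV]. No polynomial algorithm is known even for two halfspaces; see [APS] for one with running time $2^{\tilde O(\sqrt d)}$. There are positive results for fixed dimension [He], and, with queries on the cube, for fixed $k$ under product distributions [GKM].

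Queries at arbitrary points of $\mathbf R^d$ are much more powerful. Baum [B] used them to learn small networks, and Kwek and Pitt [KP] used them to pac-learn intersections of any number of halfspaces. Goldberg and Kwek [GK] singled out the precision of the query points as a resource. These methods approach the boundary of $P$ by binary search, with an accuracy that is governed by the weights, or by the distance of the examples from the boundary. On the Boolean cube this distance can be $d^{-\Omega(d)}$ [H]. The environment then has to classify points with $\Omega(d\log d)$ bits per coordinate, although the examples have one.

We show in section 2 that exponentially fewer bits suffice. Every intersection of $k$ halfspaces can be learned exactly in polynomial time with queries whose denominators are polynomial in $k$, $d$ and $\log n$ (Theorem 1). Each query is an average of counterexamples that the learner has already seen. As applications we obtain a pac-learner for arbitrary distributions on $X$, and a learner for functions with several output levels, both with queries of the same kind.

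In section 3 we show that for fixed $k$ no fractions are needed if the learner may step outside the grid. Queries of the form $2x-y$, for positive counterexamples $x$ and $y$, are enough (Theorem 2).

In section 4 we assume one-way functions that are secure against polynomial size circuits. We show that for general $k$, learning with constant denominators is at least as hard as pac-learning DNF without queries (Theorem 3). For two halfspaces, learning with queries on the cube is at least as hard as pac-learning the same class without queries (Theorem 4).

## 2. Learning with Averages of Counterexamples.

**Theorem 1.** *There is a deterministic algorithm that learns every intersection of $k$ halfspaces over $\{1,\dots,n\}^d$ in time polynomial in $k$, $d$ and $\log n$. With $L=d\log(kdn)$, it asks $O(k^2L^3)$ equivalence queries, whose hypotheses are circuits of polynomial size, and $O(k^5L^6)$ membership queries. Each membership query is the average of $O(k^3L^3)$ earlier counterexamples, with repetitions allowed.*

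**Remarks.**

1. Nothing is assumed about the weights or the margin. $P$ may be unbounded or have empty interior. The algorithm does not compute the weights, and its hypotheses are in general not convex.
2. Combining negative examples to test whether they violate a common constraint is an idea from [KP] and, for Horn formulas, from [AFP]. The pigeonhole argument in Lemma 1(a) was used for learning with comparison queries in [KLMZ].

**Proof of Theorem 1.** The difficulty is that the values of a linear form on $X$ can differ by exponential factors, whereas an average of $m$ points only compares values within a factor of about $m$. The algorithm therefore keeps many sums of positive counterexamples, which satisfy the constraints with different amounts of slack. If the violation of a negative counterexample is comparable to the slack of one of these sums, it learns a rule that is always correct. Otherwise it learns a provisional rule. When a provisional rule fails, the positive counterexample supplies a new sum. The main point is that only polynomially many sums arise.

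We identify $y\in\mathbf R^d$ with $(y,1)\in\mathbf R^{d+1}$. Then $P$ is defined by linear forms $\ell_1,\dots,\ell_k$ on $\mathbf R^{d+1}$, and we set
$$K:=\{z\in\mathbf R^{d+1}\mid \ell_j(z)\ge0\text{ for }j=1,\dots,k\}.$$
A sum $z$ of $r\geq1$ counterexamples is said to have *weight* $r$. It lies in $K$ iff the average $z/r$ lies in $P$. Thus one membership query decides whether $z\in K$.

Let $M$ be the least positive integer with $2^M>(153k^2M^3n+1)^{d+1}$. Then $M=O(L)$. Put
$$T:=kM,\qquad N:=153T^2n,\qquad B:=\{0,\dots,N\}^{d+1}.$$
Every sum of weight at most $153T^2$ lies in $B$, and $2^M>(MN+1)^{d+1}$.

For a finite list $S$ of vectors let
$$Z(S):=\Big\{\sum_{s\in S}c_s s\ \Big|\ -1\le c_s\le1\Big\},$$
with $Z(\emptyset)=\{0\}$. Membership in $Z(S)$ can be tested by linear programming. For every linear form $\ell$ we have
$$|\ell(y)|\le\sum_{s\in S}|\ell(s)|\qquad\text{for all }y\in Z(S).\tag{1}$$

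**Lemma 1.**

(a) *If $z_1,\dots,z_t\in B$ and $z_i\notin Z(z_1,\dots,z_{i-1})$ for all $i$, then $t<M$.*

(b) *For every real linear form $\ell$, the number $\lfloor\log|\ell(z)|\rfloor$ takes fewer than $2M$ values on the vectors $z\in B$ with $\ell(z)\ne0$.*

**Proof of Lemma 1.** (a) Suppose $t\ge M$. The $2^M$ subset sums of $z_1,\dots,z_M$ lie in $\{0,\dots,MN\}^{d+1}$, so two of them coincide. Let $i$ be the largest index that belongs to exactly one of the two subsets. Then $z_i$ is a combination of its predecessors with coefficients $0,\pm1$, a contradiction.

(b) Among $2M$ values there are $M$ of equal parity, say $e_1<\dots<e_M$, attained at $z_1,\dots,z_M$. Then
$$\sum_{h<i}|\ell(z_h)|\le\sum_{h<i}2^{e_h+1}\le\tfrac23\cdot2^{e_i}<|\ell(z_i)|.$$
By (1) this contradicts (a). □

*Collectors.* We next describe a subroutine that gathers vectors which are close to a common bounding hyperplane. A *collector* receives vectors $z_1,z_2,\dots\notin K$ one at a time, each a sum of counterexamples. It maintains a *region* $R\subseteq\mathbf R^{d+1}$, which is initially empty. On receiving $z_t$ it does the following.

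1. Set $s:=2t\,z_t$ and $C:=\{t\}$.
2. As long as there are $i,h\le t$ with $i\notin C$ and $s+z_i+z_h\notin K$, choose such a pair, replace $s$ by $s+z_i+z_h$, and add $i$ to $C$.
3. Replace $R$ by $R\cup Z(z_i: i\in C)$.

This takes at most $t^3$ membership queries. Each concerns a sum of fewer than $4t$ of the received vectors.

**Lemma 2.** *Suppose that every vector given to a collector lies in $B-K$, and lies outside the region at the moment when it is given. Then:*

(a) *The collector receives fewer than $T$ vectors.*

(b) *For every $y$ in its region there are an index $j$ and a received vector $z$ with $\ell_j(z)<0$ and $|\ell_j(y)|\le8T\,|\ell_j(z)|$.*

**Proof of Lemma 2.** Let $s_t$ and $C_t$ be the final values of $s$ and $C$ when $z_t$ is processed. Since $s_t\notin K$, we can fix some $j$ with $\ell_j(s_t)<0$. We call $j$ the *colour* of $t$. (Colours are used only in the analysis.) Put
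$$v_t:=\max_{i\le t}\,(-\ell_j(z_i)).$$
Since $s_t$ is a sum of received vectors, $v_t>0$. We make three observations.

First, $s_t$ consists of $2t\,z_t$ and at most $2(t-1)$ further terms. Hence $0>2t\,\ell_j(z_t)-2(t-1)v_t$, and so
$$\ell_j(z_t)<v_t.\tag{2}$$

Second,
$$\text{every }i\le t\text{ with }\ell_j(z_i)\le v_t\text{ belongs to }C_t.\tag{3}$$
Indeed, choose $h\le t$ with $\ell_j(z_h)=-v_t$. Then $\ell_j(s_t+z_i+z_h)\le\ell_j(s_t)<0$, so step 2 could not have ended with $i\notin C_t$.

Third, $s_t$ has fewer than $4t$ terms. Those on which $\ell_j$ is negative contribute at most $4tv_t$ in absolute value. The others contribute less, because the total is negative. Every $z_i$ with $i\in C_t$ is one of the terms, so
$$\sum_{i\in C_t}|\ell_j(z_i)|\le8t\,v_t.\tag{4}$$

Now let $t'\le t$ have the same colour $j$. By (2) we have $\ell_j(z_{t'})<v_{t'}\le v_t$, and therefore $t'\in C_t$ by (3). Thus $C_t$ contains all indices of colour $j$ up to $t$. The next vector of this colour lies outside the region, and hence outside the set $Z$ of all its predecessors of this colour. The first vector of each colour is nonzero. By Lemma 1(a) each colour occurs fewer than $M$ times, which proves (a). Part (b) follows from (a), (1) and (4). □

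*The algorithm.* The learner maintains a rooted tree, in which the children of each node are ordered by age. A node $u$ carries

- a list $A_u$ of positive counterexamples, with sum $a_u\in K$;
- an *inner* collector with region $I_u$;
- an *outer* collector with region $O_u$.

Initially there is only the root. Its list is empty, its sum is $0$, and its collectors are empty.

We say that $u$ *rejects* a point $x\in X$ if one of the following holds:

(I) $\quad t\,x+9T\,a_u\in I_u$ for some integer $t$ with $1\le t\le144T^2$;

(O) $\quad x+a_u\in O_u$ and $x\notin Z(A_u)$.

The hypothesis is the set of points that no node rejects.

A **negative counterexample** $x$ is sent down the tree, starting at the root. At the current node $u$ we will always have $x+a_u\notin K$. The learner looks for the oldest child $w$ of $u$ with
$$16T\,x+a_w\notin K.\tag{5}$$

*Case I.* There is no such child. The learner gives $x+a_u$ to the outer collector of $u$, and the descent ends.

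*Case II.* The child $w$ exists and $x+a_w\notin K$. The descent continues at $w$.

*Case III.* The child $w$ exists and $x+a_w\in K$. The learner finds the least integer $t\ge1$ with $t\,x+9T\,a_w\notin K$. By (5) we have $t\le144T^2$. It gives $t\,x+9T\,a_w$ to the inner collector of $w$, and the descent ends.

For a **positive counterexample** $q$ the learner picks a node $u$ that rejects $q$ by rule (O). It creates a new youngest child $w$ of $u$ with empty collectors, and forms $A_w$ by appending $q$ to $A_u$. Then it replaces the outer collector of $u$ by an empty one.

*The algorithm is well defined.* We verify three claims by induction over the learning steps.

**Claim 1.** *Every list $A_u$ has fewer than $M$ entries.*

By rule (O), each entry lies outside the set $Z$ of its predecessors, so Lemma 1(a) applies.

**Claim 2.** *Every collector is used as required in Lemma 2.*

The vectors given to collectors lie outside $K$. They have weight at most $144T^2+9TM\le153T^2$, so they lie in $B$. A negative counterexample $x$ is rejected by no node. In Case III this shows at once that the vector lies outside $I_w$. In Case I there is some $j$ with
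$$\ell_j(x)<-\ell_j(a_u)=-\sum_{q\in A_u}|\ell_j(q)|.$$
Hence $x\notin Z(A_u)$ by (1). Since (O) does not hold for $x$, we get $x+a_u\notin O_u$.

**Claim 3.** *Rule (I) rejects no point of $P$. Thus every positive counterexample is rejected by rule (O) at some node.*

Let $z=t\,x+9T\,a_w$ be a vector given to the inner collector of $w$. By the minimality of $t$ we have $z-x\in K$ (for $t=1$ because $a_w\in K$). In Case III we also have $x+a_w\in K$. Adding these gives $\ell_j(z)\ge-\ell_j(a_w)$ for all $j$. By Lemma 2(b), for every $y\in I_w$ there is therefore some $j$ with
$$\ell_j(a_w)>0\qquad\text{and}\qquad\ell_j(y)\le8T\,\ell_j(a_w).$$
If $y=t'x'+9T\,a_w$ with $t'\ge1$, it follows that $\ell_j(x')<0$. So $x'\notin P$.

*The tree stays small.* Let $w$ be a node other than the root, with parent $u$, and let $q$ be the counterexample that created it. At that moment $a_w=q+a_u$ was in $O_u$. By Lemma 2(b) there are an index $j$ and a vector $z=x+a_u$, received by the outer collector of $u$ that was then in use, such that $\ell_j(z)<0$ and $\ell_j(a_w)\le8T|\ell_j(z)|$.

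Put $v:=-\ell_j(x)$. Since $\ell_j(a_u)\ge0$, we have $v\ge|\ell_j(z)|>0$. Hence
$$\ell_j(a_w)\le8T\,v.\tag{6}$$

Let $y$ be an older sibling of $w$, or an older sibling of an ancestor of $w$. We claim that
$$\ell_j(a_y)\ge16T\,v.\tag{7}$$
The descent of $x$ led from the root to $u$, and at each step it took the oldest child satisfying (5). So (5) fails for the older siblings of all nodes on this path. The outer collector of $u$ is replaced whenever $u$ gets a child, so all older siblings of $w$ already existed when $x$ reached $u$. Since Case I applied there, (5) fails for them too. Thus $16T\,x+a_y\in K$, which gives (7).

We call $(j,\lfloor\log v\rfloor)$ the *label* of $w$. By Lemma 1(b) there are fewer than $2kM=2T$ labels.

Suppose that neither of two nodes $w,w'$ is an ancestor of the other. Suppose also that their labels have the same index $j$, and arise from the values $v$ and $v'$. The paths from the root to $w$ and $w'$ separate at two siblings $y$ and $y'$, respectively. We may assume that $y$ is the older one. The list $A_y$ is an initial part of $A_w$, whose entries lie in $K$. Applying (7) to $w'$ and (6) to $w$, we obtain
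$$16T\,v'\le\ell_j(a_y)\le\ell_j(a_w)\le8T\,v.$$
Hence $v\ge2v'$, and the labels are different.

All nodes with the same label therefore lie on one path from the root. By Claim 1 there are at most $M-1$ of them. So the tree never has more than $1+2T(M-1)\le2TM$ nodes.

*Counting the steps.* Each positive counterexample creates a node, so there are fewer than $2TM$ of them. At most $6TM$ collectors are ever started. Each negative counterexample gives a vector to one of these, so by Lemma 2(a) there are fewer than $6T^2M$ negative counterexamples. Thus a correct hypothesis is reached within $8T^2M=8k^2M^3$ equivalence queries.

A negative counterexample causes $O(TM)$ membership queries in the descent, $O(T^2)$ in the search for $t$, and at most $T^3$ in a collector. The total is $O(T^5M)=O(k^5M^6)$. Every queried sum has weight at most $4T\cdot153T^2=612\,k^3M^3$.

All stored vectors have integer entries of polynomial length. A hypothesis is evaluated by solving polynomially many linear programs, so a circuit for it can be produced in polynomial time. □

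As a first application, replace each equivalence query by a test on a random sample, as in [A].

**Corollary 1.** *Intersections of $k$ halfspaces are pac-learnable under every distribution on $\{1,\dots,n\}^d$ in time polynomial in $k$, $d$, $\log n$, $1/\epsilon$ and $\log(1/\delta)$, with circuits as hypotheses and with membership queries about averages of $O(k^3L^3)$ sample points.* □

The second application concerns functions. Theorem 5 of [MT2] treats one gate with several output levels, where each counterexample comes with the information whether the hypothesis was too high or too low. Let $P_0\subseteq\dots\subseteq P_{s-1}$ be intersections of $k$ halfspaces each. Let $f_T(y)$ be the least $i$ with $y\in P_i$, and let $f_T(y)=s$ if there is no such $i$.

**Corollary 2.** *The restriction of $f_T$ to $X$ can be learned from such counterexamples in time polynomial in $s$, $k$, $d$ and $\log n$, with circuits as hypotheses and with questions "$f_T(y)\le i$?" about averages $y$ of $O(k^3L^3)$ counterexamples.*

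**Proof.** Run one copy of the algorithm for each $P_i$, with hypothesis $H_i$. Let $f(x)$ be the least $i$ with $x\in H_i$, or $s$ if there is none. Suppose $f(x)=i$. If this value is too low, then $x\in H_i-P_i$. If it is too high, then $x\in P_{i-1}-H_{i-1}$. In both cases one of the copies receives a counterexample. □

## 3. A Fixed Number of Gates and Integer Queries Outside the Grid.

For fixed $k$ one can afford to sort the positive examples by their approximate distances from all $k$ hyperplanes at once. Much simpler queries then suffice.

**Theorem 2.** *For every fixed $k$, intersections of $k$ halfspaces over $\{1,\dots,n\}^d$ can be learned in deterministic time polynomial in $d$ and $\log n$, with unions of polynomial threshold functions as hypotheses. Each membership query has the form $2x-y$ for positive counterexamples $x,y$, and so lies in $\{2-n,\dots,2n-1\}^d$.*

**Proof.** We keep the notation of section 2. Call two points $x,p\in P\cap X$ *close* if $2x-p\in P$ and $2p-x\in P$. Equivalently,
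$$\tfrac12\ell_j(p)\le\ell_j(x)\le2\ell_j(p)\qquad\text{for all }j.$$
The *type* of $x$ is the vector of the $k$ numbers $\lfloor\log\ell_j(x)\rfloor$, with a special symbol where $\ell_j(x)=0$. Points of equal type are close. By Lemma 1(b) there are at most $(2M)^k$ types.

Let $e:=\lfloor\log k\rfloor+1$. For $p\in P\cap X$ define
$$\Phi_p(x):=\sum_{j:\,\ell_j(p)>0}\Big(\frac{4\ell_j(x)}{5\ell_j(p)}-1\Big)^{2e}+\Lambda\sum_{j:\,\ell_j(p)=0}\ell_j(x)^2.$$
Here $\Lambda$ is so large that $\Lambda\ell_j(x)^2>1$ whenever $x\in X$ and $\ell_j(x)\ne0$. If $x$ is close to $p$, then $\Phi_p(x)\le k(3/5)^{2e}<1$. If $x\in X-P$, then one of the terms exceeds 1, so $\Phi_p(x)>1$.

The condition $\Phi_p(x)<1$ is a halfspace in the monomials of degree at most $2e$. There are at most $(d+1)^{2e}$ of these, and their values lie in $\{1,\dots,n^{2e}\}$. By the theorem of [MT1] quoted in the introduction, this halfspace can be learned from counterexamples in polynomial time.

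Our learner keeps a list of *centres* $p$, which is initially empty. For each centre it runs a copy of this halfspace learner. Its hypothesis is the union of the hypotheses of the copies.

A negative counterexample is passed to a copy whose hypothesis contains it. For a positive counterexample $x$, the learner uses two membership queries per centre to look for a centre close to $x$. If it finds one, it passes $x$ to the corresponding copy. Otherwise it makes $x$ a new centre.

The centres have distinct types, so there are at most $(2M)^k$ of them. The copy for $p$ receives only correct counterexamples for the target $\Phi_p<1$. Hence the total time is polynomial for fixed $k$. □

## 4. Membership Queries That Are Too Coarse.

Throughout this section we assume that there are one-way functions that are secure against circuits of polynomial size. We take $n=2$ and write the domain as $\{0,1\}^d$. "Pac-learnable" means learnable in polynomial time under every distribution, with circuits as hypotheses and with no queries.

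**Theorem 3.** *Under this assumption the following holds for every constant $m$. If intersections of $k$ halfspaces over $\{0,1\}^d$ can be learned in time polynomial in $k$ and $d$, with membership queries of denominator at most $m$ anywhere in $\mathbf R^d$, then DNF formulas are pac-learnable.*

**Theorem 4.** *Under the same assumption the following holds for every fixed $k\ge2$. If intersections of $k$ halfspaces over $\{0,1\}^d$ can be learned in polynomial time with membership queries in $\{0,1\}^d$, then intersections of $k$ halfspaces over $\{0,1\}^d$ are pac-learnable.*

**Remarks.**

1. DNF formulas are not pac-learnable if suitable local pseudorandom generators exist [DV]. In that case the denominators in Theorem 1 cannot be made constant, and the queries of Theorem 2 do not suffice for a running time that is also polynomial in $k$.
2. Both proofs use the signature method of Angluin and Kharitonov [AK], who showed that Boolean membership queries do not help to learn DNF. Theorem 3 has to deal in addition with fractional queries. In Theorem 4 the signatures have to be checked without any additional gate.
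3. We leave open how fast the denominators must grow for general $k$. Theorems 1 and 3 leave a gap between unbounded and polynomial growth.

By [R] the assumption yields a signature scheme for which polynomial size circuits, with access to a signing oracle, sign a new message only with negligible probability. Signing can be made deterministic (see [G]). Fix a pair of keys, and write the verification procedure for messages $x\in\{0,1\}^d$ as a circuit of NAND gates. Bits $a,b,c$ satisfy $c=\mathrm{NAND}(a,b)$ iff there is a bit $g$ with
$$a+b+2c-g-2=0.$$

Consider bit vectors $y$ that consist of a message, a signature, and the bits $c$ and $g$ for every gate. Call $y$ *valid* if all gate equations hold and the output bit equals 1. Thus validity is a system of equations $E_1(y)=\dots=E_h(y)=0$. Each $E_i$ is an integer affine form in at most four bits, with $|E_i|\le3$ on the cube. A valid vector contains a correctly signed message. From a message $x$ and its signature one can compute a valid vector $y(x)$.

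**Lemma 3.** *Let $\mathcal F$ be a class of Boolean functions. Suppose that for each public key there is a map $\psi$ from valid vectors into a Boolean cube, and for each $f\in\mathcal F$ a polyhedron $P_f$, with polynomially many dimensions and halfspaces, such that:*

(i) *$\psi$ is computable in polynomial time, and $\psi(y)\in P_f$ iff $f$ accepts the message of $y$;*

(ii) *from every permitted query $z$ one can compute in polynomial time, without knowing $f$, a possibly empty list of valid vectors such that $z\in P_f$ iff $f$ accepts at least one of their messages.*

*If the polyhedra $P_f$ can be learned in polynomial time with the permitted queries, then $\mathcal F$ is pac-learnable.*

**Proof of Lemma 3.** Generate keys whose security parameter $\lambda$ is the sum of $d$, the size bound for $f$, $\lceil1/\epsilon\rceil$, $\lceil1/\delta\rceil$ and a sufficiently large constant. Let $Q$ bound the running time of the given learner. Draw $Q$ independent samples of $\lceil\epsilon^{-1}\ln(Q/\delta)\rceil$ labelled examples each, and simulate the learner.

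For its $i$-th hypothesis $H$, test the function $x\mapsto H(\psi(y(x)))$ on the $i$-th sample. If it errs at some $x$, return $\psi(y(x))$ as a counterexample. Otherwise output this function and stop.

For a membership query, compute the list from (ii). If all its messages occur among the examples, their labels determine the answer. Otherwise abort.

All answers given are correct for $P_f$. So unless the simulation aborts, it produces an output. The probability that it outputs a function with error above $\epsilon$ is at most $\delta$.

Now fix the labelled examples, which are independent of the keys. Up to its output, the simulation can be carried out by a circuit of size polynomial in $\lambda$ that asks for signatures only on these examples. An abort yields a signature on a new message. Hence the probability of an abort is negligible in $\lambda$, and in particular at most $\delta$. Replacing $\delta$ by $\delta/2$ completes the proof. □

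**Proof of Theorem 3.** By complementation it suffices to learn CNF formulas. Let $f$ have $s\ge1$ clauses, and let $D$ be the length of the vectors $y$. We use the lifting of Sherali and Adams [SA].

Put $r:=2m+3$. There is a coordinate $z_{S,\alpha}$ for each $S\subseteq\{1,\dots,D\}$ with $|S|\le r$ and each $\alpha\in\{0,1\}^S$. We set $\psi(y)_{S,\alpha}:=1$ if $y|_S=\alpha$, and $0$ otherwise. The polyhedron $P_f$ has two groups of constraints.

The first group does not depend on $f$. It says that each $\mu_S:=(z_{S,\alpha})_\alpha$ is a probability distribution, that these distributions have consistent marginals, and that $z_{S,\alpha}=0$ whenever $\alpha$ violates an equation $E_i=0$ whose bits lie in $S$.

The second group has one constraint for each $m$-tuple $(c_1,\dots,c_m)$ of clauses of $f$, with repetitions allowed. Expand the product
$$\prod_{i=1}^m(\text{number of true literals of }c_i)\tag{8}$$
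into conjunctions of at most $m$ literals. Delete the contradictory conjunctions, and replace each of the others by its coordinate. The constraint says that the resulting linear form is at least $1/m$.

There are $D^{O(m)}$ coordinates and $D^{O(m)}+s^m$ halfspaces. Condition (i) holds because (8) is at least 1 on every message accepted by $f$, and is 0 for a suitable tuple on every other message.

To check (ii), let $z$ have denominator at most $m$. If $z$ violates the first group, take the empty list. Otherwise every nonzero probability is at least $1/m$, so each $\mu_S$ has at most $m$ points in its support. Start with $S=\emptyset$, and add single indices to $S$ as long as this enlarges the support. The process stops with $|S|\le m-1$.

Now each $\alpha$ in the support of $\mu_S$ has, for each index $i$, exactly one extension in the support of $\mu_{S\cup\{i\}}$. These extensions define a vector $y^\alpha\in\{0,1\}^D$. If $|U|\le m+4$ then $|S\cup U|\le r$, and by consistency $\mu_{S\cup U}$ is supported on restrictions of the $y^\alpha$. Therefore
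$$z_{U,\beta}=\sum_\alpha\mu_S(\alpha)\,\psi(y^\alpha)_{U,\beta}\qquad\text{whenever }|U|\le m+4.$$

It follows that every $y^\alpha$ is valid. It also follows that each linear form of the second group, evaluated at $z$, is the $\mu_S$-average of (8) over the messages of the $y^\alpha$. If $f$ accepts one of these messages, all these averages are at least $1/m$, so $z\in P_f$. If $f$ rejects all of them, choose a violated clause for each of the at most $m$ messages. A tuple containing these clauses has average 0, so $z\notin P_f$. Hence the $y^\alpha$ form the list required in (ii), and Lemma 3 applies. □

**Proof of Theorem 4.** As in the usual reduction to the subset sum problem, we combine the equations into the single integer form
$$E(y):=\sum_{i=1}^h4^{i-1}E_i(y).$$
If $y$ is valid then $E(y)=0$. If $y$ is not valid, the first nonzero $E_i(y)$ is not divisible by 4, and so $|E(y)|\ge1$.

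Let $f$ be defined by $\ell_1,\dots,\ell_k\ge0$, and let $\Lambda$ exceed all values $|\ell_j(x)|$ on the cube. Write $x$ for the message part of $y$. Define $P_f$ by the $k$ inequalities
$$\ell_1(x)+\Lambda E(y)\ge0,\qquad\ell_2(x)-\Lambda E(y)\ge0,\qquad\ell_j(x)\ge0\quad(3\le j\le k).$$
An invalid bit vector violates one of the first two inequalities. A valid one lies in $P_f$ iff $f$ accepts its message. So Lemma 3 applies with $\psi$ the identity. The list for a query $y$ consists of $y$ if $y$ is valid, and is empty otherwise. □
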